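# Exact Sum Capacity of the Gaussian MAC Interfering with a P2P Link at Sufficiently Weak, Not Nearly Opposite Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a real Gaussian $K$-user multiple access channel (MAC) with individual power constraints that shares its medium with a point-to-point link. We show that time division inside the MAC, with power control and with interference treated as noise, achieves the sum capacity exactly if the cross gains are weak enough and no two distinct MAC cross gains are nearly opposite. For two users with cross gains of the same sign, weakness alone suffices. The threshold on the interference-to-noise ratios is a small constant, which we do not compute. It depends only on $K$ and on a lower bound on the signal-to-noise ratios. In this regime, the result determines how far the bounds of Chaaban and Sezgin can be improved. The converse rests on a dimension-free inequality related to Cramér's decomposition theorem.

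**Index Terms:** Gaussian MAC, sum capacity, weak interference, time division.

## I. Introduction

The sum capacity of the Gaussian multiple access channel (MAC) is achieved both by simultaneous transmission and by time division (TDMA). The sum capacity of the Gaussian interference channel (IC) with noisy interference is achieved by Gaussian codes with interference treated as noise (TIN) [1]–[3].

Chaaban and Sezgin [4] studied a MAC interfering with a point-to-point (P2P) link, and called it the PIMAC. For weak interference they gave a TIN lower bound and a genie-aided upper bound. These meet when the two MAC users have the same small cross gain, in which case the network behaves like an IC. Zhu et al. [5] studied the one-sided network, and obtained its sum capacity in special cases that include equal weak cross gains.

For cross gains of different magnitudes, combining TDMA with TIN strictly improves the lower bound of [4], as shown in [6]. The weak-interference sum capacity is left open there. (The optimality of simultaneous transmission asserted in [7] conflicts with this improvement, and we do not use it.) Later work showed that TDMA-TIN is optimal within a constant gap in some regimes and loses to interference alignment in others [8]. Results on generalized degrees of freedom for several cells are given in [9]. To our knowledge, the exact sum capacity was not known for fixed powers and arbitrarily small unequal cross gains.

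We obtain it for any number of MAC users, provided that the cross gains are sufficiently weak and no two distinct ones are nearly opposite. In this regime, the lower bound of [4] can be raised by exactly a fourth-order term in the cross gains. For two users, this is a vanishing fraction of the gap to the upper bound of [4].

The converse uses no genie. We split the rate of a code into a part determined by its covariance matrices and a part due to its non-Gaussianity. Overlap between the MAC users reduces the first part. It may increase the second, and non-Gaussian inputs are known to help in some interference networks [10]. We bound both effects by the same measure of overlap, and show that the loss outweighs the gain.

Talagrand's inequality was used in an IC converse by Polyanskiy and Wu [11], and we use it too. Our main tool, Lemma 4, is related to the one-dimensional stability results for Cramér's theorem in [12], but it holds uniformly in the block length. Its proof adapts the projection method of Johnson and Barron [13], whose dimension-free form is due to Maitre [14]. That method assumes a Poincaré inequality. Codebooks need not satisfy one with a useful constant, so we prove a substitute.

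Section II describes the model, and Section III develops the bounds. Section IV gives the sum capacity, compares it with [4], and shows by an example that the weakness condition cannot be dropped. Section V concludes.

## II. System Model

Transmitters $1,\dots,K$, with $K\ge2$, send independent messages to receiver 1. Transmitter $0$ sends an independent message to receiver 2. The outputs are

$$Y_1=\sum_{k}X_k+h_0X_0+Z_1,\qquad Y_2=\sum_k h_kX_k+X_0+Z_2 .$$

The indices $k,l$ always range over $1,\dots,K$. The gains are real, and the noises are i.i.d. $\mathcal N(0,1)$. Transmitter $i$ has power at most $P_i>0$, averaged over messages and over the block as in [6]. The sum capacity $C_\Sigma$ is the supremum of the sum rates achievable with vanishing average error probability. The channel of [4] is the case $K=2$, where $(h_1,h_2,h_0)$ is written $(h_{12},h_{22},h_{31})$.

Logarithms are natural, and $\gamma(t)=\frac12\log(1+t)$. Put

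$$P=\sum_kP_k,\qquad h_*=\max_k|h_k|,\qquad \epsilon=\max\{h_*^2P,\ h_0^2P_0\}.$$

We fix an arbitrary $P_{\min}>0$ and assume $P,P_0\ge P_{\min}$. The constants $C$ and $L$, those implied by $O(\cdot)$, and the meaning of "small enough" depend only on $K$ and $P_{\min}$. The value of $C$ may change from line to line.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle V,V'\rangle=\mathbb E[V^TV']$, and $\|V\|^2=\mathbb E|V|^2$. The letter $Z$, with or without marks, denotes an independent standard Gaussian vector.

## III. Lower and Upper Bounds

### A. Lower bounds

Simultaneous transmission with TIN gives the lower bound of [4],

$$\underline C_\Sigma=\gamma\Big(\frac{P}{1+h_0^2P_0}\Big)+\gamma\Big(\frac{P_0}{1+\sum_kh_k^2P_k}\Big).$$

Suppose instead that user $k$ is the only active MAC user for a fraction $\tau_k$ of the time. In that slot it uses power $u_k$, and transmitter $0$ uses power $v_k$. This is the scheme of [6] with power control added. It achieves

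$$R_T=\sup\sum_k\tau_k\Big[\gamma\Big(\frac{u_k}{1+h_0^2v_k}\Big)+\gamma\Big(\frac{v_k}{1+h_k^2u_k}\Big)\Big],\tag{1}$$

where the variables are nonnegative, $\sum_k\tau_k=1$, $\tau_ku_k\le P_k$ and $\sum_k\tau_kv_k\le P_0$.

To describe the allocation that will be optimal, define

$$a_k=h_k\sqrt P,\quad x_k=a_k^2,\quad b=h_0\sqrt{P_0},\quad p_k=\frac{P_k}{P},\quad \nu_1=\frac1P,\quad \nu_2=\frac1{P_0},$$

$$\phi(x;q,r)=\log\frac{q+\nu_1(1+b^2r)}{1+b^2r}+\log\frac{r+\nu_2(1+xq)}{1+xq}.$$

With powers $Pq$ and $P_0r$, twice the sum rate in slot $k$ is $\log(PP_0)+\phi(x_k;q,r)$.

**Lemma 1.** *For $\epsilon$ small enough, there are numbers $\ell,\mu$ and smooth functions $q,r,\lambda$ on $[0,\epsilon]$ with the following properties. At every point $(x;q(x),r(x))$,*

$$\partial_q\phi=\lambda,\qquad \partial_r\phi=\mu,\qquad \phi=\ell+\lambda q+\mu r.\tag{2}$$

*Moreover,*

$$\sum_k\frac{p_k}{q(x_k)}=\sum_k\frac{p_kr(x_k)}{q(x_k)}=1.\tag{3}$$

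*Each of $q$, $r$, $(1+\nu_1)\lambda$, $(1+\nu_2)\mu$ and $\lambda''$ is $1+O(\epsilon)$. The first two derivatives of $q$ and $r$ are $O(1)$.*

*Proof.* This follows from the implicit function theorem; see Appendix A. ∎

By (3), the choice $\tau_k=p_k/q(x_k)$, $u_k=Pq(x_k)$, $v_k=P_0r(x_k)$ is feasible in (1). By (2), it gives $C_\Sigma\ge R_T\ge R^*$, where

$$2R^*=\log(PP_0)+\ell+\sum_kp_k\lambda(x_k)+\mu .\tag{4}$$

### B. Upper bounds

In the converse, signals are vectors in $\mathbb R^n$. We divide $X_k,Y_1$ by $\sqrt P$ and $X_0,Y_2$ by $\sqrt{P_0}$, and keep the same names. With $X=\sum_kX_k$ and $U=\sum_ka_kX_k$, the channel becomes

$$N_1=bX_0+Z_1,\quad N_2=U+Z_2,\quad Y_1=X+\sqrt{\nu_1}N_1,\quad Y_2=X_0+\sqrt{\nu_2}N_2 .$$

**Definition 1.** A random vector is *admissible* if it is centered and is the sum of a finitely valued vector and an independent, possibly degenerate, Gaussian vector. For a centered vector $V$, let $V_G$ be the centered Gaussian vector with the same covariance. Define

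$$D(V)=D(P_V\|P_{V_G})=h(V_G)-h(V),\qquad w(V)=\inf\|V-V_G\|,$$

where the infimum is over all couplings.

For independent admissible inputs, with no power constraint, let

$$\mathcal L=2\big[h(Y_1)-h(N_1)+h(Y_2)-h(N_2)\big]-\sum_k\lambda(x_k)\|X_k\|^2-\mu\|X_0\|^2 .$$

Our aim is to show $\mathcal L\le n\ell$. Write $Q_i=\operatorname{Cov}(X_i)$ and $Q=\sum_kQ_k$.

**Lemma 2.** *There is a constant $L$ such that, for $\epsilon$ small enough, the supremum of $\mathcal L$ is unchanged by the restriction*

$$Q\preceq LI,\qquad Q_0\preceq LI.\tag{5}$$

*Proof.* Directions of large variance cost more power than they return in rate; see Appendix B. ∎

Let $\mathcal L_G$ be the value of $\mathcal L$ for Gaussian inputs with the same covariances. Then

$$\mathcal L=\mathcal L_G+2\big[D(N_1)+D(N_2)-D(Y_1)-D(Y_2)\big].\tag{6}$$

The matrix $M=\sum_kx_kQ_k$ satisfies $0\preceq M\preceq\epsilon Q$. Hence $M=Q^{1/2}\Xi Q^{1/2}$ for some symmetric $\Xi$ with $0\preceq\Xi\preceq\epsilon I$. We measure the overlap between the MAC users by

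$$\Gamma=\sum_k\|(x_kI-\Xi)X_k\|^2 ,$$

which is zero under TDMA.

**Lemma 3.** *If $\epsilon$ is small enough and (5) holds, then $\mathcal L_G\le n\ell-\Gamma/4$.*

*Proof.* We expand around the allocation of Lemma 1 evaluated at the matrix $\Xi$. The covariances need not commute. See Appendix C. ∎

It remains to bound the bracket in (6). Receiver 1 rewards Gaussianity of the sum $X$, whereas receiver 2 sees a different combination $U$. The next lemma connects the two.

**Lemma 4.** *Let $A,B\in\mathbb R^n$ be independent and admissible, with $\operatorname{Cov}(A+B)\preceq I$. Then for all $s>0$,*

$$D(\sqrt sA+Z)\le C_0\Big[w(A+B)^2+s^3\big(w(A)+w(B)\big)^2\Big],\qquad C_0=5\cdot10^6 .$$

*Proof.* We simulate the noise by copies of $A+B$, which makes the signal exchangeable with pieces of the noise. See Appendix D. ∎

Without information on $A+B$, the elementary bound is $s\,w(A)^2/2$. The loss in Lemma 3 is quadratic in the interference power, so the converse needs an exponent of $s$ larger than two.

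## IV. The PIMAC with Weak Interference

**Theorem 1.** *For every $K\ge2$ and $P_{\min}>0$ there is $c>0$ with the following property. If $P,P_0\ge P_{\min}$ and*

$$h_*^2P\le c,\qquad h_0^2P_0\le c,\tag{7}$$

$$h_*^4P\le c\,(h_k+h_l)^2\quad\text{for all }k,l\text{ with }h_k\ne h_l,\tag{8}$$

*then the sum capacity of the PIMAC is*

$$C_\Sigma=R_T=R^*.$$

*Proof.* In Appendix E we deduce from Lemma 4 that, for $c$ small enough, (5), (7) and (8) imply

$$D(N_1)+D(N_2)\le D(Y_1)+D(Y_2)+\Gamma/8.\tag{9}$$

Together with (6) and Lemmas 2 and 3, this gives $\mathcal L\le n\ell$ for all independent admissible inputs.

Now take any sequence of reliable codes with sum rate $R_\Sigma$. Centering the inputs makes them admissible, preserves mutual information and does not increase power. By Fano's inequality,

$$\begin{aligned}2n(R_\Sigma-o(1))&\le 2I(X_1,\dots,X_K;Y_1)+2I(X_0;Y_2)\\&=n\log(PP_0)+\mathcal L+\sum_k\lambda(x_k)\|X_k\|^2+\mu\|X_0\|^2 .\end{aligned}$$

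The multipliers are positive, $\|X_k\|^2\le np_k$ and $\|X_0\|^2\le n$. Hence $R_\Sigma\le R^*$, which is achievable by (4). ∎

**Remark 1.** Let $K=2$. If $h_1h_2\ge0$, then $(h_1+h_2)^2\ge h_*^2$, so (7) implies (8). For opposite signs, (8) excludes only the cusp $|h_1+h_2|<h_*^2\sqrt{P/c}$. Thus, for fixed powers and any fixed ratio $h_1:h_2$ other than $1:-1$, the theorem applies once the three cross gains are small enough. We make no claim inside the cusp.

### A. Distance to the earlier bounds

For $K=2$, let $\overline C_\Sigma$ be the upper bound of [4]. In the original normalization, it is the minimum of $I(X_1,X_2;Y_1,S_1)+I(X_0;Y_2,S_2)$ over a family of genie signals, evaluated for full-power Gaussian inputs. The first genie signal is $S_1=h_1X_1+h_2X_2+\eta_1W_1$. Here $\eta_1^2\le1$, and $W_1\sim\mathcal N(0,1)$ is correlated with $Z_1$ and independent of the inputs.

**Theorem 2.** *Under the conditions of Theorem 1,*

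$$C_\Sigma-\underline C_\Sigma=\frac{1+O(\epsilon)}4\sum_{k<l}(h_k^2-h_l^2)^2P_kP_l .\tag{10}$$

*If also $K=2$ and $h_1\ne h_2$, then*

$$\frac{C_\Sigma-\underline C_\Sigma}{\overline C_\Sigma-\underline C_\Sigma}\le\frac{1+O(\epsilon)}2(h_1+h_2)^2P=O(\epsilon).\tag{11}$$

*Proof.* We expand (4), and bound from below the information supplied by the genie. See Appendix F. ∎

So (10) is the full amount by which the lower bound can be raised. For two users, all but a fraction $O(\epsilon)$ of the gap in [4] is slack in the upper bound.

### B. An example where TDMA-TIN fails

Take $K=2$, $h_0=h_2=0$, $P_0=1$, $P_1\le1\le P_2$ and $h_1^2=2/(1+P_2)$. Both MAC users transmit all the time, with

$$R_1=\gamma\Big(\frac{P_1}{1+P_2}\Big),\qquad R_2=\gamma(P_2).$$

Since $R_1=\gamma(h_1^2P_1/2)$, receiver 2 can first decode and remove user 1, as in [15]. The interference-free sum rate $\gamma(P)+\gamma(1)$ is therefore achievable.

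In (1), the MAC rate can approach $\gamma(P)$ only if $\tau_1\to p_1$ and $u_1\to P$. The P2P rate then stays bounded away from $\gamma(1)$. Hence $R_T<C_\Sigma$.

This channel satisfies (7) and (8) with $c=2$. For $K=2$ and $P_{\min}=1$, the threshold in Theorem 1 can thus be raised by at most a constant factor. Moreover, $h_1$ and the received interference power $h_1^2P_1$ both tend to zero as $P_2\to\infty$. So small gains and small received interference power cannot replace (7) and (8).

## V. Conclusion

We determined the sum capacity of the real Gaussian PIMAC when the cross gains are sufficiently weak and no two distinct MAC cross gains are nearly opposite. It is achieved by TDMA with power control and TIN. The constant $c$ produced by the proof is very small, and we do not claim that the theorem covers the numerical examples in [4] and [6]. The best value of $c$ remains open.

## Appendix A: Proof of Lemma 1

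Let $\psi=\phi-q\,\partial_q\phi-r\,\partial_r\phi$. When $x=b^2=0$, we have $\phi=\log(q+\nu_1)+\log(r+\nu_2)$. At $q=r=1$, the map $(q,r)\mapsto(\psi,\partial_r\phi)$ then has a triangular Jacobian, with diagonal entries $(1+\nu_1)^{-2}$ and $-(1+\nu_2)^{-2}$. So the equations $\psi=\ell$ and $\partial_r\phi=\mu$ locally determine $(q,r)$ as a smooth function of $(\ell,\mu,x,b^2)$. Setting $\lambda=\partial_q\phi$ gives (2).

When all $x_k$ and $b^2$ vanish, the sums in (3) equal $1/q$ and $r/q$. Their Jacobian with respect to $(\ell,\mu)$ is therefore invertible. A second application of the implicit function theorem solves (3), with $(\ell,\mu)$ smooth in $(x_1,\dots,x_K,b^2)$.

Both steps are valid on the whole compact parameter set given by $\nu_1,\nu_2\in[0,1/P_{\min}]$ and $(p_k)$ in the probability simplex. The neighborhoods and derivative bounds are thus uniform. This proves all the estimates except the one for $\lambda''$.

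Differentiating the last identity in (2) gives $\partial_x\phi=\lambda'q$, that is,

$$\lambda'=\frac{\nu_2}{r+\nu_2(1+xq)}-\frac1{1+xq}.\tag{12}$$

The first two identities in (2) now read

$$\frac1{q+\nu_1(1+b^2r)}=\lambda-x\lambda',\tag{13}$$

$$\frac1{r+\nu_2(1+xq)}=\mu+b^2\Big[\frac1{1+b^2r}-\frac{\nu_1}{q+\nu_1(1+b^2r)}\Big].\tag{14}$$

By (14), the first term in (12) has derivative $O(\epsilon)$ in $x$. Hence

$$\lambda''=\frac{q+xq'}{(1+xq)^2}+O(\epsilon)=1+O(\epsilon).$$

## Appendix B: Proof of Lemma 2

We begin with an entropy estimate. Let $B$ take values in a $d$-dimensional subspace. Let $V=T+G$, where $G$ is standard Gaussian on that subspace and independent of $(T,B)$. Assuming finite entropies, we claim that

$$h(V+B)\le h(V)+\frac d2\log\Big(2+\frac{2\|B\|^2}d\Big).\tag{15}$$

Let $G'$ be a fresh copy of $G$, and compute the entropies of $G'$ and $B+G'$ in the subspace. Then

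$$\begin{aligned}h(V+B)+h(G')&\le h(V+B,\,B+G')\\&=h(V-G',\,B+G')\le h(V-G')+h(B+G').\end{aligned}$$

Here $h(V-G')-h(V)=I(G';V-G')\le I(G';G-G')=\frac d2\log2$. Also $h(B+G')-h(G')\le d\,\gamma(\|B\|^2/d)$. This proves (15).

Let $L\ge1$, and let $\Pi$ project onto the eigenvectors of $Q$ with eigenvalue above $L$. Suppose its rank $d$ is positive, and put $t=\operatorname{tr}(\Pi Q)/d>L$. Replace each $X_k$ by $X_k-\Pi X_k$. Then add to $X_1$ an independent standard Gaussian vector $G$ on the range of $\Pi$. The new inputs, marked by primes, are independent and admissible, and $Q'\preceq LI$.

Three entropies change. By (15),

$$h(Y_1)\le h(Y_1+G)=h(Y_1'+\Pi X)\le h(Y_1')+\tfrac d2\log(2+2t).$$

Both $N_2$ and $Y_2/\sqrt{\nu_2}$ change by $a_1G-\Pi U$, whose second moment is at most $d(1+t)$ when $\epsilon\le1$. Apply (15) in both directions, with $\Pi Z_2$ as the Gaussian component. Each of these two entropies changes by at most $\frac d2\log(4+2t)$.

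For small $\epsilon$, all multipliers lie in $[\lambda_0,2]$, where $\lambda_0=1/(2+2/P_{\min})$. Therefore

$$\mathcal L'-\mathcal L\ge d\,[\lambda_0t-2-3\log(4+2t)],$$

which is nonnegative if $L$ is large enough. The same argument with the receivers interchanged bounds $Q_0$, and it leaves the MAC inputs unchanged.

## Appendix C: Proof of Lemma 3

Let $\Sigma_1=Q+\nu_1(I+b^2Q_0)$ and $\Sigma_2=Q_0+\nu_2(I+M)$. The entropy part of $\mathcal L_G$ is

$$\mathcal G=\log\det\Sigma_1+\log\det\Sigma_2-\log\det(I+b^2Q_0)-\log\det(I+M).$$

Regard $\mathcal G$ as a function of three free matrices $(Q,M,Q_0)$, and expand it around

$$Q^*=q(\Xi),\qquad M^*=\Xi\,q(\Xi),\qquad Q_0^*=r(\Xi).$$

These three matrices commute. By (12)–(14), the three gradients at this point are $\lambda(\Xi)-\Xi\lambda'(\Xi)$, $\lambda'(\Xi)$ and $\mu I$. By (2), the value there is $n\ell+\operatorname{tr}(\lambda(\Xi)Q^*)+\mu\operatorname{tr}Q_0^*$. The first-order Taylor polynomial, evaluated at $(Q,M,Q_0)$, is therefore

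$$n\ell+\sum_k\operatorname{tr}\Big(Q_k\big[\lambda(\Xi)+\lambda'(\Xi)(x_kI-\Xi)\big]\Big)+\mu\operatorname{tr}Q_0 .\tag{16}$$

We show that the remainder is nonpositive. Put

$$t^2=|Q-Q^*|^2+|Q_0-Q_0^*|^2,\qquad T=Q^{1/2}-(Q^*)^{1/2}.$$

We have $Q-Q^*=Q^{1/2}T+T(Q^*)^{1/2}$ and $(Q^*)^{1/2}\succeq I/2$. Thus $\operatorname{tr}(T(Q-Q^*))\ge|T|^2/2$, which gives $|T|\le2t$. Since $M=Q^{1/2}\Xi Q^{1/2}$ and $M^*=(Q^*)^{1/2}\Xi(Q^*)^{1/2}$, condition (5) yields $|M-M^*|\le C\epsilon t$. For small $\epsilon$ it follows that

$$|\Sigma_1-\Sigma_1^*|^2+|\Sigma_2-\Sigma_2^*|^2\ge t^2/2.$$

The second derivative of $\log\det$ at $\Sigma$ in direction $H$ is $-|\Sigma^{-1/2}H\Sigma^{-1/2}|^2$. Along the segment between the two points, $0\prec\Sigma_j\preceq CI$, and the other two matrices in $\mathcal G$ dominate $I$. So the second derivative of $\mathcal G$ along the segment is at most $-t^2/C+C\epsilon^2t^2\le0$. Hence (16) is an upper bound on $\mathcal G$.

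Finally, $\lambda''\ge1/2$ implies, in an eigenbasis of $\Xi$,

$$\lambda(\Xi)+\lambda'(\Xi)(x_kI-\Xi)\preceq\lambda(x_k)I-\tfrac14(x_kI-\Xi)^2 .$$

Substituting this in (16) and subtracting the power costs proves the lemma.

## Appendix D: Proof of Lemma 4

### Standard facts

Let $\pi_G$ be a Gaussian law with covariance $0\prec\Sigma\preceq\beta I$, and let $\pi$ be another law.

- Talagrand's inequality [16] bounds the squared quadratic Wasserstein distance between $\pi$ and $\pi_G$ by $2\beta D(\pi\|\pi_G)$. The same bound then holds for the squared distance between their means.
- Gross's inequality [17] states that $D(\pi\|\pi_G)\le\frac\beta2\int|\nabla\log(d\pi/d\pi_G)|^2d\pi$ when $\pi$ has a smooth positive density.
- By [18], the derivative of $I(V;\sqrt sV+Z)$ in $s$ is half the minimum mean-square error of $V$, and this error is nonincreasing in $s$.

The quantity $D(V)$ is invariant under scaling. Neither $D$ nor $w$ increases when an independent centered Gaussian vector is added. Convexity of divergence, applied to a coupling of $V$ and $V_G$, gives

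$$D(V+Z)\le\tfrac12w(V)^2.\tag{17}$$

Clearly $w(HV)\le\|H\|_{\rm op}\,w(V)$ for a matrix $H$. For independent summands, the triangle inequality gives

$$w(V+T)\le w(V)+w(T),\qquad w(V+T_G)\le w(V+T)+w(T).\tag{18}$$

For any jointly distributed centered pair, the jointly Gaussian version has the same mean-square difference. Hence

$$w(V)\le w(V')+2\|V-V'\|.\tag{19}$$

Let $\rho_V=\nabla\log p_V(V)$ be the score, and put $\zeta_V=\rho_V+\operatorname{Cov}(V)^{-1}V$. Since $\mathbb E[\rho_VV^T]=-I$, the number $\|\zeta_V\|$ is the distance from $\rho_V$ to the linear functions of $V$. For independent summands, $\rho_{V+T}=\mathbb E[\rho_V|V+T]$. The inequalities of Talagrand and Gross together give

$$w(V)\le\|\operatorname{Cov}(V)\|_{\rm op}\,\|\zeta_V\|.\tag{20}$$

### Step 1: Two regression bounds

Put $\delta=w(A+B)$, $\Delta=w(A)+w(B)$ and $Y=A+B+Z$. Then $\Sigma=\operatorname{Cov}(Y)$ satisfies $I\preceq\Sigma\preceq2I$. Define

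$$\Lambda=\operatorname{Cov}(A)\Sigma^{-1},\qquad f(Y)=\mathbb E[A|Y]-\Lambda Y .$$

We have $\|\Lambda\|_{\rm op}\le1$, and $f$ is orthogonal to all affine functions of $Y$. We claim that

$$\|f\|\le2\Delta,\qquad\|\zeta_Y\|\le2\delta.\tag{21}$$

Let $V$ be $A$ or $A+B$. By (17) in $\mathbb R^{2n}$, the quantity $D\big((V+Z',Y)\big)$ is at most $\Delta^2$ in the first case and $\delta^2$ in the second. By the chain rule, it bounds the average divergence between the conditional law of $V+Z'$ given $Y$ and its Gaussian counterpart. That counterpart has covariance at most $2I$, and its mean is the best linear estimate of $V$ from $Y$.

By Talagrand's inequality, $\mathbb E[V|Y]$ is therefore within $2\Delta$, respectively $2\delta$, of this linear estimate. In the first case the difference is $f$. In the second it is $\zeta_Y$, because $\rho_Y=\mathbb E[A+B|Y]-Y$.

### Step 2: A substitute for the Poincaré inequality

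Let $g:\mathbb R^n\to\mathbb R^n$ be smooth with bounded Jacobian $\nabla g$. With all functions evaluated at $Y$, we show that

$$\langle g,f\rangle\le12\,\delta\,\|g\|+6\,\|f\|\,\|\nabla g\|.\tag{22}$$

We may assume that $\|f\|$ and $\|g\|$ are positive. Put $t=\|g\|/\|f\|$, $W=g(Y)/t+Z'$, and

$$\Theta=\mathbb E\,D\big(P_{Y|W}\,\|\,\mathcal N(0,\Sigma)\big)=I(Y;W)+D(Y).$$

We apply Gross's inequality to the conditional laws, as in Bayesian Cramér–Rao bounds [19]. The gradient of the logarithm of the density ratio is $\zeta_Y+(\nabla g)^TZ'/t$. Hence

$$\Theta\le\|\zeta_Y\|^2+\|\nabla g\|^2/t^2\le\big(2\delta+\|\nabla g\|/t\big)^2.\tag{23}$$

By [18],

$$\|g-\mathbb E[g|W]\|^2\le2t^2I(Y;W)\le2t^2\Theta .$$

Talagrand's inequality gives $\|\mathbb E[Y|W]\|\le2\sqrt\Theta$. Now let $Y'=A+B'+Z''$, where $B'$ is a fresh copy of $B$. It has the law of $Y$, and $I(Y';W)\le I(Y;W)$ by data processing. Also $\mathbb E[Y'|W]=\mathbb E[A|W]$. So the same argument gives $\|\mathbb E[A|W]\|\le2\sqrt\Theta$. Therefore

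$$\|\mathbb E[f|W]\|=\big\|\mathbb E[A|W]-\Lambda\mathbb E[Y|W]\big\|\le4\sqrt\Theta.$$

Combining these estimates,

$$\langle g,f\rangle=\langle g-\mathbb E[g|W],f\rangle+\langle g,\mathbb E[f|W]\rangle\le(\sqrt2+4)\|g\|\sqrt\Theta .$$

With (23), this proves (22).

### Step 3: Regression on a sum of copies

Let $m\ge2$ be even. Take independent copies $Y^{(j)}=A^{(j)}+B^{(j)}+Z^{(j)}$ for $j=1,\dots,m$, and let $T=\sum_jY^{(j)}$. By symmetry $\mathbb E[Y^{(1)}|T]=T/m$, so

$$F(T):=\mathbb E[f(Y^{(1)})|T]=\mathbb E[A^{(1)}|T]-\Lambda T/m .$$

The pair $(A^{(1)},T)$ is a finite Gaussian mixture with a common covariance, and $T$ has a nondegenerate Gaussian component. Thus $F$ is smooth with bounded Jacobian. The same holds for

$$g_0(u)=\mathbb E\,F(u+Y^{(2)}+\dots+Y^{(m)}).$$

The vectors $g_0(Y^{(j)})=\mathbb E[F|Y^{(j)}]$ are centered and independent. Consequently,

$$\|F\|^2=\langle g_0,f\rangle,\qquad m\|g_0\|^2\le\|F\|^2.$$

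The next projection follows [13], [14]. Let $\bar Z=\sqrt{2/m}\sum_{j>m/2}Z^{(j)}$ and $H=\mathbb E\nabla g_0(Y)$. For $j\le m/2$, Gaussian integration by parts gives

$$\mathbb E[F\bar Z^T|Y^{(j)}]=\sqrt{m/2}\;\nabla g_0(Y^{(j)}).$$

Consider the space of vectors $J\bar Z$ with $J$ a constant matrix. For each $j\le m/2$, consider also the space of vectors $J(Y^{(j)})\bar Z$ with $J(\cdot)$ a centered matrix function. These spaces are mutually orthogonal. The projections of $F$ on them are $\sqrt{m/2}\,H\bar Z$ and $\sqrt{m/2}\,(\nabla g_0(Y^{(j)})-H)\bar Z$. By Bessel's inequality,

$$\frac m2|H|^2+\frac{m^2}4\|\nabla g_0-H\|^2\le\|F\|^2 .$$

Hence $g(u)=g_0(u)-Hu$ satisfies $\|g\|\le3\|F\|/\sqrt m$ and $\|\nabla g\|\le2\|F\|/m$. Since $f$ is orthogonal to linear functions, $\langle g,f\rangle=\|F\|^2$. Now (21) and (22) give

$$\|F\|\le\frac{36\,\delta}{\sqrt m}+\frac{24\,\Delta}m.\tag{24}$$

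### Step 4: Using the sum as noise

Let $S=A^{(0)}+T$, where $A^{(0)}$ is one more independent copy of $A$. Put $\alpha=\mathbb E[A^{(0)}|S]$. Interchanging $A^{(0)}$ and $A^{(1)}$ preserves both $S$ and the joint law. Also $\mathbb E[T|S]=S-\alpha$. Therefore

$$\alpha=\mathbb E[A^{(1)}|S]=\frac{\Lambda(S-\alpha)}m+\mathbb E[F|S].$$

Since $\|(I+\Lambda/m)^{-1}\|_{\rm op}\le2$, the vector $\alpha$ is within $2\|F\|$ of a linear function of $S$.

Averaging the score identity over the $m$ copies of $Y$ gives

$$\rho_S=\mathbb E\Big[\frac1m\sum_j\zeta_{Y^{(j)}}\Big|S\Big]-\frac{\Sigma^{-1}(S-\alpha)}m .$$

The vectors $\zeta_{Y^{(j)}}$ are centered and independent. So (21) yields $\|\zeta_S\|\le2\delta/\sqrt m+2\|F\|/m$. In the same way, $\|\zeta_T\|\le2\delta/\sqrt m$.

We have $\operatorname{Cov}(T)\preceq2mI$ and $\operatorname{Cov}(S)\preceq3mI$. By (18), (20) and (24),

$$\begin{aligned}w(A+\sqrt{2m}Z)&\le w(A+T_G)\le w(S)+w(T)\\&\le10\sqrt m\,\delta+6\|F\|\le118\sqrt m\,\delta+144\Delta/m .\end{aligned}$$

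Adding noise of variance $m$ and using (17), we obtain

$$D(A+\sqrt{3m}Z)\le118^2\delta^2+144^2\Delta^2/m^3 .$$

If $s\le1/6$, let $m$ be the largest even integer with $3m\le1/s$. Then $m\ge1/(6s)$ and $D(\sqrt sA+Z)\le D(A+\sqrt{3m}Z)$. The lemma follows because $144^2\cdot6^3<C_0$. If $s>1/6$, then (17) gives $D(\sqrt sA+Z)\le s\Delta^2/2\le18s^3\Delta^2$.

## Appendix E: Proof of (9)

Let $\mathcal D=D(Y_1)+D(Y_2)+D(N_1)+D(N_2)$ and $\sigma^2=2/P_{\min}$. By (5), all four vectors have covariance at most $CI$. By Talagrand's inequality, each has $w\le C\sqrt{\mathcal D}$. For small $c$, we also have $\operatorname{Cov}(\sqrt{\nu_j}N_j)\preceq\sigma^2I$. The second inequality in (18) therefore gives

$$w(X+\sigma Z)\le C\sqrt{\mathcal D},\qquad w(X_0+\sigma Z)\le C\sqrt{\mathcal D}.$$

If $\|H\|_{\rm op}\le1$, then $HX+\sigma Z$ is distributed as $H(X+\sigma Z)$ plus an independent Gaussian vector. Hence

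$$w(HX+\sigma Z)\le C\sqrt{\mathcal D}.\tag{25}$$

The vector $N_1$ is distributed as $b(X_0+\sigma Z)+\sqrt{1-b^2\sigma^2}Z'$. By (17),

$$D(N_1)\le Cc\,\mathcal D.\tag{26}$$

We turn to $N_2$. Let $a=\max_k|a_k|$. If $a=0$, then $D(N_2)=0$, so assume $a>0$. We construct a vector independent of $U$ whose sum with $U$ is a combination of copies of $X$.

Order the users so that $a_1\le\dots\le a_K$. Set $\omega_{0k}=a_k$, and for $j=1,\dots,K-1$ set

$$\omega_{jk}=\begin{cases}a_{j+1},&k\le j,\\ a_j,&k>j.\end{cases}$$

For each $k$, the list $\omega_{0k},\dots,\omega_{K-1,k}$ is a permutation of $a_1,\dots,a_K$. Condition (8) says that $a^4\le c(a_k+a_l)^2$ when $a_k\ne a_l$. So for all $j,k,l$,

$$|\omega_{jk}-\omega_{jl}|\le|a_k-a_l|\le\kappa|x_k-x_l|,\qquad\kappa=\sqrt c/a^2 .$$

By linear interpolation, there are $\kappa$-Lipschitz functions $\omega_j:[0,\epsilon]\to[-a,a]$ with $\omega_j(x_k)=\omega_{jk}$.

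Take mutually independent copies $X_k^{(j)}$ of the inputs, and define

$$V_j=\frac1a\sum_k\omega_{jk}X_k^{(j)}+\sigma Z^{(j)},\qquad j=0,\dots,K-1 .$$

Group the terms of $\sum_jV_j$ according to the index $l$ of their coefficient $a_l$. This shows that $\sum_jV_j$ is a sum of $K$ independent vectors distributed as $(a_l/a)X+\sigma Z$. By (18) and (25),

$$w\Big(\sum_jV_j\Big)\le C\sqrt{\mathcal D}.\tag{27}$$

Next we bound each $w(V_j)$. The inputs are independent and centered, so working in an eigenbasis of $\Xi$ gives

$$\Big\|\sum_k\omega_{jk}X_k-\omega_j(\Xi)X\Big\|^2=\sum_k\big\|(\omega_j(x_k)I-\omega_j(\Xi))X_k\big\|^2\le\kappa^2\Gamma .$$

Apply (19), and then (25) with $H=\omega_j(\Xi)/a$. We obtain

$$w(V_j)\le C\sqrt{\mathcal D}+2\sqrt{c\,\Gamma}/a^3.\tag{28}$$

Let $\eta>0$ satisfy $\eta^2K(L+\sigma^2)\le1$, and put

$$A=\eta V_0,\qquad B=\eta\sum_{j\ge1}V_j,\qquad s=\frac{a^2}{\eta^2(1-a^2\sigma^2)} .$$

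Then $A$ and $B$ meet the hypotheses of Lemma 4, and $N_2$ is distributed as $\sqrt{1-a^2\sigma^2}\,(\sqrt sA+Z)$. If $c$ is small in terms of $\eta$, then $s\le2a^2/\eta^2\le1$. Lemma 4 with (18), (27) and (28) gives

$$D(N_2)\le C\eta^2\mathcal D+Cs^3\eta^2\Big(\mathcal D+\frac{c\,\Gamma}{a^6}\Big)\le C\eta^2\mathcal D+\frac{Cc}{\eta^4}\Gamma ,$$

where $C$ does not depend on $\eta$ or $c$.

Choose first $\eta$ and then $c$ small enough. Adding (26), we get

$$D(N_1)+D(N_2)\le\tfrac12\mathcal D+\tfrac1{16}\Gamma,$$

which rearranges to (9).

## Appendix F: Proof of Theorem 2

Put $\bar x=\sum_kp_kx_k$ and

$$\theta=\sum_kp_k(x_k-\bar x)^2=\sum_{k<l}(h_k^2-h_l^2)^2P_kP_l\le\epsilon^2 .$$

Expanding the sums in (3) around $\bar x$ shows that $q(\bar x)$ and $r(\bar x)$ are both $1+O(\theta)$. By (2), the function $\phi(\bar x;q,r)-\lambda(\bar x)q-\mu r$ is stationary at $(q(\bar x),r(\bar x))$, with value $\ell$. Hence

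$$2\underline C_\Sigma=\log(PP_0)+\phi(\bar x;1,1)=\log(PP_0)+\ell+\lambda(\bar x)+\mu+O(\theta^2).$$

Subtract this from (4), and use Theorem 1 and $\lambda''=1+O(\epsilon)$. This gives

$$2(C_\Sigma-\underline C_\Sigma)=\sum_kp_k\lambda(x_k)-\lambda(\bar x)+O(\theta^2)=\frac\theta2\,(1+O(\epsilon)),$$

which is (10).

For (11), return to scalar full-power Gaussian inputs in the original normalization. Put $X=X_1+X_2$ and $T=(P_2X_1-P_1X_2)/P$. Then $T$ has variance $P_1P_2/P$ and is independent of $(X,Y_1,W_1)$. The genie signal $S_1$ equals a multiple of $X$ plus $(h_1-h_2)T+\eta_1W_1$. For every permitted genie, the expression minimized in $\overline C_\Sigma$ therefore exceeds $\underline C_\Sigma$ by at least

$$\begin{aligned}I(X_1,X_2;S_1|Y_1)&\ge I(T;S_1|Y_1,X)\\&\ge I\big(T;(h_1-h_2)T+\eta_1W_1\big)\ge\gamma\Big(\frac{(h_1-h_2)^2P_1P_2}P\Big).\end{aligned}$$

The argument of $\gamma$ is at most $\epsilon$, so

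$$\overline C_\Sigma-\underline C_\Sigma\ge(1-O(\epsilon))\frac{(h_1-h_2)^2P_1P_2}{2P}.$$

Dividing (10) by this bound proves (11).
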